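\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\vol}{vol}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}

\title{On Privately Learning Unbounded High-Dimensional Gaussians\\ with One Draw from an Exponential Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
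Aden-Ali, Ashtiani, and Kamath proved that
$\tilde O(d^2/\alpha^2+d^2/\alpha\eps+\log(1/\delta)/\eps)$ samples suffice to learn an arbitrary $d$-dimensional Gaussian semi-agnostically under $(\eps,\delta)$-differential privacy.
We give a short proof of this theorem.
The learner draws once from a truncated exponential mechanism whose base measure is invariant under affine maps, and the only outside result in the analysis is VC uniform convergence.
The argument needs no cover, private test, preconditioning, or composition.
It also lowers the agnostic constant from $198$ to $3$, allows any amount of model misspecification, and handles singular covariance matrices.
\end{abstract}

\section{Introduction}

How can a private algorithm find a Gaussian when it has no idea where to look?
Without privacy the question does not arise, because the sample reveals its own location and scale.
Differential privacy (DP)~\cite{DMNS06} limits how much the output may depend on any one data point, and under its pure form no finite number of samples is enough to locate an arbitrary Gaussian.
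One must either bound the parameters in advance or relax to approximate DP~\cite{DKMMN06}.

Under approximate DP, Karwa and Vadhan~\cite{KV18} handled one dimension.
Bun, Kamath, Steinke, and Wu~\cite{BKSW19} gave a general method for classes with a ``locally small'' cover.
Aden-Ali, Ashtiani, and Kamath~\cite{AAK21} built on that method to obtain the first bound for unrestricted multivariate Gaussians, and their bound has turned out to be nearly optimal.

Their proof has several layers.
It builds lattice covers of small balls and turns them into locally small global covers by Zorn's lemma.
It then estimates the covariance coarsely with the GAP-MAX algorithm~\cite{BDRS18,BKSW19}, refines the estimate by private hypothesis selection, whitens the data, and repeats both steps for the mean.
All of this is run for logarithmically many guesses of the misspecification level, and one more private selection picks among the results.
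By contrast, the non-private theorem follows from a single application of the minimum distance estimate~\cite{Yat85,DL01}.
We show that the private theorem can be proved almost as directly.

\subsection{Results and Techniques}

Let $\OPT$ be the total variation distance from the data distribution $P$ to the set of Gaussians.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
There is an $(\eps,\delta)$-DP algorithm that, for every distribution $P$ on $\R^d$, with high probability outputs a Gaussian within total variation distance $3\cdot\OPT+\alpha$ of $P$, using
\[
O\left(\frac{d^2}{\alpha^2}+\frac{d^2\log(2/\alpha)}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
samples.
\end{theorem}

This contains the main theorem of~\cite{AAK21} (Theorems~1.1 and~4.6 in the arXiv version).
That theorem has agnostic constant $198$, requires $\OPT$ and $\alpha$ to be below universal constants, and hides a factor $\log(1/\alpha)$ in both privacy terms.
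In Section~\ref{sec:extras}, which the main proof does not use, we show that our algorithm needs no logarithmic factor in $1/\alpha$ if one accepts the constant $4$.
There we also recover the bound of~\cite{AAK21} for known covariance.

The algorithm gives each Gaussian $H$ the score $S_D(H)=n\max\{0,\frac25-\Delta_D(H)\}$.
Here $\Delta_D(H)$ is the largest disagreement between $H$ and the empirical distribution of the dataset $D$ on a set cut out by a quadratic inequality.
It then samples $H$ with weight $e^{\eps S_D(H)/2}-1$ relative to a fixed measure $\nu$, or abstains with weight $1/\delta$.
The analysis rests on two facts.
\begin{enumerate}
\item \textbf{Balls have the same size everywhere.}
Affine maps preserve total variation distance and carry any nonsingular Gaussian to any other.
If $\nu$ is invariant under them, one calculation at $\cN(0,I)$ shows that, after normalization, every ball of radius $4/5$ has measure $1$ and every ball of radius $\alpha$ has measure at least $(\alpha/2)^{O(d^2)}$ (Lemma~\ref{lem:measure}).
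\item \textbf{A support of bounded measure is enough for privacy.}
For \emph{every} dataset, the triangle inequality puts all Gaussians of positive score in one ball of radius $4/5$.
So changing a data point changes the weights by a factor $e^{\eps/2}$, plus an additive error of total mass at most $1$.
The abstention weight makes this error at most a $\delta$ fraction of the whole (Lemma~\ref{lem:select}).
\end{enumerate}

The layers of the original proof now become unnecessary.
Invariance replaces the covers and treats the mean and covariance together.
The score does not mention $\OPT$, so there is nothing to guess.
Finally, a good Gaussian outscores the bad ones by $\Omega(\alpha n)$, but its own score is $\Omega(n)$.
Only the latter has to compete with the weight $1/\delta$, so the term $\log(1/\delta)/\eps$ carries no factor $1/\alpha$ even without a coarse estimation stage.

\subsubsection{Comparison with Earlier Proofs}

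The ingredients have precedents, and our contribution is to combine them into a one-step proof.
The quantity $\Delta_D$ is Yatracos's~\cite{Yat85}.
Using a minimum distance score in the exponential mechanism~\cite{MT07} to get the constant $3$ is due, for finite classes, to~\cite[Section~5]{AAK21}.
An extra outcome of fixed weight is the device of Ghazi, Kumar, and Manurangsi for sparse selection~\cite[Appendix~B.2]{GKM20}.
Lemma~\ref{lem:select} adapts their mechanism to measure spaces, with the weights shifted so that they vanish at score zero.
On nonsingular Gaussians, $\nu$ is the Jeffreys prior~\cite{Jef46}.

The closest alternative route is through the robustness-to-privacy reductions of Hopkins, Kamath, Majid, and Narayanan~\cite{HKMN23} and of Asi, Ullman, and Zakynthinou~\cite{AUZ23}.
These also analyze a truncated exponential mechanism by volume ratios.
Their score is the number of data points that must be changed to bring a robust estimator near the candidate.
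The approximate DP reduction of~\cite{AUZ23}, like the earlier mechanisms of~\cite{BGSUZ21,LKO22}, first tests privately that the dataset is far from any on which truncation is unsafe.
The Gaussian learner of~\cite[Theorem~1.4]{HKMN23} matches Theorem~\ref{thm:informal} in sample complexity up to logarithms, with error $\alpha+\tilde O(\eta)$ under an $\eta$ fraction of corruptions.
It has the great advantage of running in polynomial time, for which it uses sum-of-squares programs and a preconditioning stage.
Ashtiani, Majid, and Narayanan~\cite{AMN24} apply the reduction of~\cite{HKMN23} with a determinant-normalized volume like ours.
They use it for coarse estimates of mixture components in the realizable setting, and finish by hypothesis selection.
Our proof uses none of these reductions and has no second stage, and its privacy analysis is one paragraph starting from the definition.

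\subsubsection{Additional Related Work}

The first term in Theorem~\ref{thm:informal} is needed even without privacy, and the third is needed even when $d=1$~\cite{KV18}.
Lower bounds matching the second, up to logarithms and for suitably small $\delta$, appear in~\cite{KMS22,Nar23,PH24}.
Other polynomial-time learners for unbounded Gaussians, with larger sample complexity, include~\cite{KMSSU22,AL22,KMV22}.

Afzali et al.~\cite{AAB26} recently showed, by correlated sampling, that every agnostically learnable class is privately agnostically learnable.
Their bound multiplies two non-private sample complexities and $\log(1/\delta)/\eps$, so it does not give Theorem~\ref{thm:informal}.
Neither does the reduction through list global stability~\cite{AAL24}, which gives $\tilde O(d^4\log(1/\delta)/\alpha^2\eps)$ for one Gaussian.
Exponential mechanisms that are truncated or have data-dependent candidates also appear in recent work on private PAC learning~\cite{MY26,PAC26}.

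\section{Preliminaries}

\subsection{Notation}

Let $\cG_d$ be the set of all Gaussians $\cN(\mu,\Sigma)$ on $\R^d$ with $\Sigma$ positive semidefinite, equipped with the Borel sets of the parameters $(\mu,\Sigma)$.
The support of $\cN(\mu,\Sigma)$ is the affine subspace $\mu+\operatorname{range}(\Sigma)$.
We write $H_0=\cN(0,I)$, in whichever dimension is under discussion, and $\|\cdot\|_F$ for the Frobenius norm.
The empirical distribution of a dataset $D\in(\R^d)^n$ is denoted $P_D$.

\subsection{Distribution Learning}

The total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, where $A$ ranges over Borel sets.
For $H\in\cG_d$, let $\cB(H,r)=\{H'\in\cG_d:\TV(H,H')\le r\}$.

\begin{definition}[$C$-agnostic PAC learner]
Let $\mathcal H$ be a class of distributions on $\R^d$, and for a distribution $P$ put $\OPT=\inf_{H\in\mathcal H}\TV(P,H)$.
An algorithm is a \emph{$C$-agnostic PAC learner} for $\mathcal H$ with sample complexity $n_0(\alpha,\beta)$ if the following holds for all $\alpha,\beta\in(0,1)$ and all $P$.
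Given $n\ge n_0(\alpha,\beta)$ independent samples from $P$, it outputs $\widehat H\in\mathcal H$ with $\TV(P,\widehat H)\le C\cdot\OPT+\alpha$ with probability at least $1-\beta$.
\end{definition}

\subsection{VC Dimension and Uniform Convergence}

Let $\cA$ be the family of sets $\{x\in\R^d:q(x)>0\}$, where $q$ is a polynomial of degree at most $2$.
Define\footnote{The supremum is unchanged if $q$ must have rational coefficients, since every $q$ is a limit of such polynomials lying below it. Hence the scores and balls in this paper are Borel measurable.}
\[
\|P-Q\|_\cA=\sup_{A\in\cA}|P(A)-Q(A)|.
\]
This satisfies the triangle inequality and is at most $\TV(P,Q)$.
The positivity sets of a vector space of functions have VC dimension at most the dimension of the space~\cite{Dud78}, which here is $\binom{d+2}{2}=O(d^2)$.
The standard uniform convergence bound therefore takes the following form.

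\begin{theorem}[Uniform convergence~\cite{VC71,Tal94}]\label{thm:vc}
There is a universal constant $C_0$ such that, for every distribution $P$ on $\R^d$, all $\eta,\beta\in(0,1)$, and all $n\ge C_0(d^2+\log(1/\beta))/\eta^2$, a dataset $D\sim P^n$ satisfies $\|P_D-P\|_\cA\le\eta$ with probability at least $1-\beta$.
\end{theorem}

Between two Gaussians, nothing is lost by looking only at $\cA$.

\begin{lemma}\label{lem:scheffe}
For $H,H'\in\cG_d$ we have $\|H-H'\|_\cA=\TV(H,H')$. If the supports differ, both sides equal $1$.
\end{lemma}
\begin{proof}
Let $W$ and $W'$ be the supports.
If $W=W'$, the logarithm of the ratio of the two densities on $W$ is the restriction of a polynomial $q$ of degree at most $2$, and $\{q>0\}$ attains the total variation distance.
Otherwise, say $W'\not\subseteq W$.
Then $W\cap W'$ is empty or a proper affine subspace of $W'$.
So the set $\{x:\operatorname{dist}(x,W)^2>0\}\in\cA$ has probability $0$ under $H$ and $1$ under $H'$.
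\end{proof}

\subsection{Differential Privacy}

Two datasets of the same size are \emph{neighbours} if they differ in at most one point.

\begin{definition}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if
$\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$
for all neighbours $D,D'$ and all measurable sets $E$ of outputs.
\end{definition}

Applying a fixed function to the output preserves this property, as one sees by taking preimages of $E$.

\section{Measuring Unbounded Gaussians}\label{sec:measure}

In this section we construct the base measure.
We first compare total variation balls around $H_0$ with Euclidean balls of parameters, and then move the comparison to every other centre by symmetry.
Throughout, $K=2500$.

\subsection{TV Balls around the Standard Gaussian}

\begin{lemma}\label{lem:local}
Let $H=\cN(\mu,\Sigma)$ be nonsingular, in any dimension, and let $\rho=(\|\mu\|_2^2+\|\Sigma-I\|_F^2)^{1/2}$.
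\begin{enumerate}
\item[(i)] If $\TV(H,H_0)\le4/5$, then $\rho\le K$ and all eigenvalues of $\Sigma$ lie in $[1/K,K]$.
\item[(ii)] If $\rho\le1/2$, then $\TV(H,H_0)\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h,h_0$ be the densities, let $\tau=\TV(H,H_0)$, and let $a=\int\sqrt{hh_0}$ be the Hellinger affinity.
Since $\int\min(h,h_0)=1-\tau$ and $\int\max(h,h_0)=1+\tau$, we have the usual bounds $1-\tau\le a\le\sqrt{1-\tau^2}$, the second by Cauchy--Schwarz.
Rotate so that $\Sigma=\operatorname{diag}(\lambda_i)$.
Completing the square in each coordinate gives
\[
a^{-4}=\prod_i\left(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\right)\exp\left(\frac{\mu_i^2}{1+\lambda_i}\right).
\]
Hence
\[
1+T\le a^{-4}\le e^{T},\qquad\text{where}\quad T=\sum_i\left(\frac{(\lambda_i-1)^2}{4\lambda_i}+\frac{\mu_i^2}{1+\lambda_i}\right).
\]
In case (i) we have $a\ge1/5$, so $T\le624$.
Then $\lambda_i+1/\lambda_i\le4T+2\le K$ for each $i$.
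Every denominator in $T$ is therefore at most $4K$, and $\rho^2\le4KT\le K^2$.
In case (ii) each $\lambda_i\ge1/2$, so every denominator is at least $1$ and $T\le\rho^2$.
Thus $\tau^2\le1-a^2\le1-e^{-T/2}\le\rho^2$.
\end{proof}

\subsection{From One Ball to All Balls}

\begin{lemma}\label{lem:measure}
There is a measure $\nu$ on $\cG_d$ such that, for all $H\in\cG_d$ and $0<r\le1/2$,
\[
\nu(\cB(H,4/5))=1\qquad\text{and}\qquad\nu(\cB(H,r))\ge(r/K^3)^{2d^2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:scheffe}, all members of a ball of radius less than $1$ have the same support.
It is thus enough to construct a measure on the Gaussians with each given support $W$, and let $\nu$ be the sum of these measures.\footnote{A sum of any family of measures is a measure. Ours is not $\sigma$-finite, but on each dataset the algorithm integrates over a single ball. A reader interested only in nonsingular Gaussians may keep just the term $W=\R^d$.}
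If $W$ is a point, give its one Gaussian mass $1$.
Otherwise identify $W$ affinely with $\R^m$, where $1\le m\le d$.
The pairs $(\mu,\Sigma)$ with $\Sigma\succ0$ form an open subset of a Euclidean space of dimension $k=m(m+3)/2\le2d^2$, with norm $(\|\mu\|_2^2+\|\Sigma\|_F^2)^{1/2}$.
For a constant $c_m>0$ chosen below, put
\[
\mathrm d\nu=c_m(\det\Sigma)^{-(m+2)/2}\,\mathrm d\mu\,\mathrm d\Sigma .
\]

An invertible map $x\mapsto Lx+b$ acts on the parameters by $(\mu,\Sigma)\mapsto(L\mu+b,L\Sigma L^T)$.
The Jacobian of this action is $|\det L|^{m+2}$.
Indeed, it is $1$ for orthogonal $L$, it is $\prod_i|L_{ii}|\prod_{i\le j}|L_{ii}L_{jj}|$ for diagonal $L$, and the singular value decomposition gives the general case.
Since $\det\Sigma$ is multiplied by $(\det L)^2$, the action preserves $\nu$.
It also preserves $\TV$ and can carry any $H$ to $H_0$, so we may assume $H=H_0$.

Let $U_r$ be the Euclidean ball of radius $r$ around $(0,I)$.
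By Lemma~\ref{lem:local},
\[
U_r\subseteq\cB(H_0,r)\subseteq\cB(H_0,4/5)\subseteq U_K,
\]
and $K^{-m}\le\det\Sigma\le K^m$ on $\cB(H_0,4/5)$.
So this ball has finite positive measure, and we choose $c_m$ to make that measure $1$.
On this ball the density of $\nu$ varies by a factor of at most $K^{m(m+2)}\le K^{2k}$.
Therefore
\[
\nu(\cB(H_0,r))\ge K^{-2k}\,\frac{\vol(U_r)}{\vol(U_K)}=(r/K^3)^k\ge(r/K^3)^{2d^2}.\qedhere
\]
\end{proof}

\section{Beyond Boosting: Learning in One Draw}\label{sec:learning}

\subsection{Private Selection from a Measure Space}

The next lemma has nothing to do with Gaussians.
It says that the exponential mechanism can be run on a space of infinite measure, provided that each dataset gives a positive score only to a set of bounded measure.

\begin{lemma}\label{lem:select}
Let $\eps,\delta\in(0,1)$ and let $(\cY,\nu)$ be a measure space.
Suppose each dataset $D$ determines a bounded measurable score $S_D:\cY\to[0,\infty)$ such that
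\begin{enumerate}
\item[(a)] $|S_D(y)-S_{D'}(y)|\le1$ for all $y$ and all neighbours $D,D'$;
\item[(b)] $\nu(\{S_D>0\})\le1$ for all $D$.
\end{enumerate}
Let $M_D$ be the measure on $\cY\cup\{\bot\}$ with $\nu$-density $e^{\eps S_D/2}-1$ on $\cY$ and mass $1/\delta$ at $\bot$, and let $Z_D$ be its total mass.
Then releasing $Y\sim M_D/Z_D$ is $(\eps,\delta)$-DP.

Furthermore, if $t,v>0$ and $\nu(\{S_D\ge t\})\ge v$, then $Z_D\ge ve^{\eps t/2}$, and for every $u\ge0$,
\[
\Pr\big[Y=\bot\ \text{ or }\ S_D(Y)<t-u\big]\le\frac1v\left(e^{-\eps u/2}+\frac{e^{-\eps t/2}}{\delta}\right).
\]
\end{lemma}
\begin{proof}
Put $\theta=e^{\eps/2}<2$, and note that $1/\delta\le Z_D<\infty$.
For neighbours $D,D'$, condition (a) gives
\[
\theta^{S_D}-1\le\theta\,(\theta^{S_{D'}}-1)+(\theta-1).
\]
Let $E\subseteq\cY\cup\{\bot\}$ be measurable.
Integrating over $E\cap\{S_D>0\}$, using (b), and adding the mass at $\bot$ if $\bot\in E$, we get
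\[
M_D(E)\le\theta M_{D'}(E)+(\theta-1).
\]
When $\bot\in E$ the last term can be dropped, because $1/\delta+(\theta-1)\le\theta/\delta$.
In particular $Z_D\le\theta Z_{D'}$, and by symmetry $Z_{D'}\le\theta Z_D$.
Privacy follows:
\[
\frac{M_D(E)}{Z_D}\le\theta^2\,\frac{M_{D'}(E)}{Z_{D'}}+\frac{\theta-1}{Z_D}\le e^\eps\,\frac{M_{D'}(E)}{Z_{D'}}+\delta .
\]

For the second claim, (b) gives $v\le1$, so $Z_D\ge v(\theta^t-1)+1/\delta\ge v\theta^t$.
Again by (b), the event in question has $M_D$-mass at most $\theta^{t-u}+1/\delta$.
Dividing gives the bound.
\end{proof}

\subsection{Learning Gaussians}

We now apply Lemma~\ref{lem:select} with the measure of Lemma~\ref{lem:measure}.
The resulting algorithm is not told $\alpha$, $\beta$, or $\OPT$.

\medskip
\begin{algorithm}[H]
\caption{One-draw learner for $\cG_d$.}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
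\Input{Privacy parameters $\eps,\delta\in(0,1)$ and a dataset $D\in(\R^d)^n$.}
\Output{A Gaussian $\widehat H\in\cG_d$.}
For $H\in\cG_d$, let $\Delta_D(H)=\|H-P_D\|_\cA$ and $S_D(H)=n\max\{0,\frac25-\Delta_D(H)\}$.\;
Draw $Y$ in proportion to the weights $(e^{\eps S_D(H)/2}-1)\,\mathrm d\nu(H)$ on $\cG_d$ and $1/\delta$ on $\bot$.\;
\textbf{Return} $\widehat H=Y$ if $Y\ne\bot$, and $\widehat H=H_0$ otherwise.\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:main} is an $(\eps,\delta)$-DP $3$-agnostic PAC learner for $\cG_d$ with sample complexity
\[
O\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d^2\log(2/\alpha)+\log(1/\beta)}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}
\begin{proof}
We begin with privacy.
By Lemma~\ref{lem:scheffe} and the triangle inequality, for every dataset $D$ and all $H,H'\in\cG_d$,
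\begin{equation}\label{eq:triangle}
\TV(H,H')\le\Delta_D(H)+\Delta_D(H').
\end{equation}
So if some $H$ has positive score, all Gaussians of positive score lie in $\cB(H,4/5)$, which has measure $1$.
This is condition (b) of Lemma~\ref{lem:select}.
Condition (a) holds because replacing a data point changes each $P_D(A)$ by at most $1/n$.
Hence the algorithm is $(\eps,\delta)$-DP.

We turn to accuracy.
We may assume $3\cdot\OPT+\alpha<1$, since otherwise every output is accurate.
Let $\eta=\alpha/15$ and choose $H^*\in\cG_d$ with $\TV(P,H^*)\le\OPT+\eta$.
By Theorem~\ref{thm:vc}, we have $\|P_D-P\|_\cA\le\eta$ with probability at least $1-\beta/2$.
Fix such a $D$ and put $\Delta^*=\Delta_D(H^*)\le\OPT+2\eta$.

Every $H\in\cB(H^*,\eta)$ has $\Delta_D(H)\le\Delta^*+\eta\le\OPT+\alpha/5<1/3$.
Its score is therefore at least
\[
t:=n\left(\tfrac25-\Delta^*-\eta\right)>n/15 .
\]
By Lemma~\ref{lem:measure}, we may apply Lemma~\ref{lem:select} with this $t$, with $v=(\eta/K^3)^{2d^2}$, and with $u=\eta n<t$.
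It gives
\[
\Pr\big[Y=\bot\ \text{ or }\ S_D(Y)<t-\eta n\big]\le\left(\frac{15K^3}{\alpha}\right)^{2d^2}\left(e^{-\eps\alpha n/30}+\frac{e^{-\eps n/30}}{\delta}\right).
\]
This is at most $\beta/2$ once
\[
n\ge\frac{30}{\alpha\eps}\left(2d^2\log\frac{15K^3}{\alpha}+\log\frac4\beta\right)+\frac{30}{\eps}\log\frac1\delta .
\]
Outside this event we have $S_D(\widehat H)\ge t-\eta n>0$, which means $\Delta_D(\widehat H)\le\Delta^*+2\eta$.
By~\eqref{eq:triangle},
\[
\TV(P,\widehat H)\le\TV(P,H^*)+\Delta^*+\Delta_D(\widehat H)\le3\cdot\OPT+7\eta\le3\cdot\OPT+\alpha .\qedhere
\]
\end{proof}

\subsection{Removing the Logarithm, and Location Gaussians}\label{sec:extras}

The proof of the main theorem is now complete.
The paper~\cite{AAK21} also states bounds with no factor $\log(1/\alpha)$ when an upper bound on $\OPT$ is supplied, and bounds for identity covariance.
We recover these as well, still without knowing $\OPT$.
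For the first, we sum over level sets of the score, as in~\cite[Lemma~2.1]{HKMN23}.
We also need one more published inequality, which~\cite{AAK21} use too: by~\cite[Theorem~1.1]{DMR18}, every positive definite $\Sigma$ satisfies
\begin{equation}\label{eq:dmr}
\TV(\cN(0,\Sigma),H_0)\ge\tfrac1{100}\min\{1,\|\Sigma-I\|_F\}.
\end{equation}

\begin{lemma}\label{lem:doubling}
For $H\in\cG_d$, $0<r\le1/2$, and $r\le R\le4/5$, we have
$\nu(\cB(H,R))\le(K^4R/r)^{2d^2}\,\nu(\cB(H,r))$.
\end{lemma}
\begin{proof}
The claim is trivial for a point mass.
Otherwise, as in the proof of Lemma~\ref{lem:measure}, we may take $H=H_0$ on $\R^m$.
Let $\cN(\mu,\Sigma)\in\cB(H_0,R)$.
Applying the map $(x,x')\mapsto(x-x')/\sqrt2$ to two independent samples shows that $\TV(\cN(0,\Sigma),H_0)\le2R$.
Translation and the triangle inequality then give $\TV(\cN(\mu,I),H_0)\le3R$.
The last distance equals $\Pr_{g\sim\cN(0,1)}[|g|\le\|\mu\|_2/2]$, which is at least $\frac13\min\{1,\|\mu\|_2\}$.
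Both $\|\mu\|_2$ and $\|\Sigma-I\|_F$ are at most $K$ by Lemma~\ref{lem:local}.
Hence $\|\mu\|_2\le9KR$ and, by~\eqref{eq:dmr}, $\|\Sigma-I\|_F\le200KR$.
Thus $\cB(H_0,R)\subseteq U_{K^2R}$.
Since $U_r\subseteq\cB(H_0,r)$ and the density varies by a factor of at most $K^{2k}$ on $\cB(H_0,4/5)$, the ratio of the two measures is at most $K^{2k}(K^2R/r)^k$.
\end{proof}

\begin{theorem}\label{thm:nolog}
Algorithm~\ref{alg:main} is also a $4$-agnostic PAC learner for $\cG_d$ with sample complexity
\[
O\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d^2+\log(1/\beta)}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}
\begin{proof}
We may assume $4\cdot\OPT+\alpha<1$.
Take $\eta$, $H^*$, $D$, and $\Delta^*$ as in the proof of Theorem~\ref{thm:main}, and let $r=\eta+\OPT/4$.
Then $\Delta^*\le4r$ and $\Delta^*+r\le\frac54\OPT+\alpha/5<1/3$.
Put $t=n(\frac25-\Delta^*-r)>n/15$ and $v=\nu(\cB(H^*,r))$.
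Lemma~\ref{lem:select} gives $Z_D\ge ve^{\eps t/2}$, so
\[
\Pr[Y=\bot]\le(K^3/\eta)^{2d^2}e^{-\eps n/30}/\delta .
\]
This is at most $\beta/4$ for the stated $n$, because $\log(K^3/\eta)=O(1/\alpha)$.

For $j\ge1$, let $F_j$ be the set of Gaussians $H$ of positive score with $(j+1)r<\Delta_D(H)-\Delta^*\le(j+2)r$.
Their scores are below $t-jrn$.
By~\eqref{eq:triangle}, they lie within distance $\min\{4/5,(j+10)r\}$ of $H^*$.
Since $j+10\le11^j$, Lemma~\ref{lem:doubling} gives
\[
\Pr[Y\in F_j]\le\frac{\nu(F_j)}{v}\,e^{-\eps jrn/2}\le\left((11K^4)^{2d^2}e^{-\eps\eta n/2}\right)^j\le(\beta/8)^j
\]
for the stated $n$.
These probabilities sum to at most $\beta/4$, and Gaussians of score zero have no weight.
So, given $D$, with probability at least $1-\beta/2$ we have $\Delta_D(\widehat H)\le\Delta^*+2r$.
Then~\eqref{eq:triangle} gives $\TV(P,\widehat H)\le\OPT+\eta+2\Delta^*+2r\le4\cdot\OPT+\alpha$.
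\end{proof}

\begin{corollary}
The class $\{\cN(\mu,I):\mu\in\R^d\}$ has an $(\eps,\delta)$-DP learner with the guarantees of Theorems~\ref{thm:main} and~\ref{thm:nolog}, with $d$ in place of $d^2$.
\end{corollary}
\begin{proof}
Take all balls within this class, and define $\cA$ using polynomials of degree at most $1$.
The VC dimension is now at most $d+1$, and Lemma~\ref{lem:scheffe} still holds because the log-ratios of densities are affine.
Let $\nu$ be Lebesgue measure on $\mu$, scaled so that balls of total variation radius $4/5$ have measure $1$.
It is invariant under translations.
The inclusions between balls proved above, restricted to $\Sigma=I$, give Lemmas~\ref{lem:measure} and~\ref{lem:doubling} with exponent $d$ in place of $2d^2$.
The proofs of both theorems are otherwise unchanged.
\end{proof}

\section{Conclusion}

Unbounded Gaussians can be learned privately by a randomized minimum distance estimate that is allowed to abstain.
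The proof uses two properties of the class.
Its total variation distances are witnessed by a family of small VC dimension, and it carries a measure under which small balls are not too much lighter than large ones.
Like the learner of~\cite{AAK21}, ours comes with no guarantee on running time.
We have not determined whether the constant $3$ and the sample complexity of Theorem~\ref{thm:nolog} can be achieved together.

\end{document}
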